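# Patience and Optimal Stopping: A Proof by One Identity

Claude

*Autonomous unpublished manuscript*

**Key words:** comparative statics, discounting, optimal stopping, patience

**JEL classification:** C61, D81, D90

**Abstract**

This paper gives a short proof of Quah and Strulovici's theorem that optimal stopping times increase with patience. The two discount functions are deterministic and positive with an increasing ratio, and the payoff flow is any process that is absolutely integrable once discounted. The proof is one identity: the patient agent's gain from waiting for the impatient one is an integral of the losses the impatient agent would suffer by stopping early. It uses only Fubini's theorem and the definition of optimality. The argument also compares the agents' values and extends to nonnegative, integrable salvage values. Examples show that neither absolute integrability nor the sign restriction on salvage values can simply be dropped.

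## 1 Introduction

Does a decision maker who discounts the future less keep a project running longer? Think of a firm choosing when to close a plant whose earnings change sign repeatedly and depend on its whole history. Quah and Strulovici (2009a, Theorem 1) give a general answer. Call the discount function $\beta$ *more patient* than $\alpha$ if $\beta/\alpha$ is increasing.[^1] Then the later of an $\alpha$-optimal and a $\beta$-optimal stopping time is again $\beta$-optimal. The deterministic case is in Quah and Strulovici (2009b), and the companion result on the value of an optimally truncated project goes back to Arrow and Levhari (1969). Quah and Strulovici (2010, 2013) develop the theory further.

The original proof has four steps. It derives a conditional optimality property by pasting stopping times together. It deduces that the tail integrals of an expected payoff rate are nonnegative. It applies an integral inequality from Quah and Strulovici (2009b). Finally, it restarts the problem at each date, conditionally on the history, to compare continuing with stopping.

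The proof below replaces these steps with one computation. Slice $\beta/\alpha$ into horizontal layers. Each layer counts the payoffs after some fixed date, with the impatient agent's weights. On that layer, the patient agent's gain from waiting equals the impatient agent's loss from one feasible deviation, and such a loss cannot be negative. No conditional expectation, restarted problem or auxiliary inequality is needed.[^2]

The slicing is the classical layer-cake formula (Lieb and Loss, 2001), and the integral inequality just mentioned can also be derived from it. Level-crossing times are used in a similar way in the theory of randomized stopping (Krylov, 1980; Gyöngy and Šiška, 2008, proof of Theorem 2.1). The related idea of treating heavier discounting as a random deadline is familiar from bandit problems (Kelly, 1981). The contribution here is to slice the payoff *between two stopping times*, so that optimality at date zero is all that is required. I claim no novelty for the comparative statics themselves.

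Section 2 proves the theorem and explains its integrability assumption. Section 3 adds a nonnegative salvage value.

[^1]: Monotonicity is meant in the weak sense.

[^2]: The step-by-step comparison is with the 2009 discussion paper. I have not made one with the 2010 and 2013 versions.

## 2 The Pure Stopping Problem

Fix a filtered probability space and a time interval $T=[0,\bar t]$, where $\bar t$ may be infinite. Let $\mathcal T$ be the set of stopping times with values in $T$. The payoff flow $u_s$ is an adapted real process, jointly measurable in time and outcome. In the notation of Quah and Strulovici, $u_s=u(x(s),s)$ for an arbitrary state process $x$.

A *discount function* is a deterministic, measurable, strictly positive function of time. An agent with discount function $\alpha$ maximizes

$$
U_\alpha(\sigma)=E\left[\int_0^\sigma \alpha(s)u_s\,ds\right] \quad\text{over } \sigma\in\mathcal T. \tag{1}
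$$

The supremum is denoted $W(\alpha)$, and a maximizer is called *$\alpha$-optimal*.

Throughout, $\alpha$ and $\beta$ are discount functions whose ratio $\gamma=\beta/\alpha$ is increasing, and

$$
E\left[\int_0^{\bar t}\beta(s)|u_s|\,ds\right]<\infty. \tag{2}
$$

Since $\alpha\le\beta/\gamma(0)$, the same holds for $\alpha$. Condition (2) makes precise the original paper's standing requirement that Fubini's theorem be applicable (see Section 2.1).

For $c>0$, let $t_c=\inf\{s:\gamma(s)>c\}$, with $\inf\emptyset=\bar t$.

**Lemma 1** *For $\tau,\sigma\in\mathcal T$, let $\rho_c=\tau\wedge(\sigma\vee t_c)$. Then $\rho_c\in\mathcal T$ for every $c>0$, and*

$$
U_\beta(\tau\vee\sigma)-U_\beta(\sigma)=\int_0^\infty\big[U_\alpha(\tau)-U_\alpha(\rho_c)\big]\,dc. \tag{3}
$$

*Proof.* Constants are stopping times, as are maxima and minima of stopping times, so $\rho_c\in\mathcal T$. Because $\gamma$ is increasing, the set $\{s:\sigma<s<\tau,\ \gamma(s)>c\}$ differs from the interval $(\rho_c,\tau)$ by at most the point $t_c$. Writing $\beta(s)=\alpha(s)\int_0^\infty 1_{\gamma(s)>c}\,dc$ therefore gives

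$$
E\left[\int_T 1_{\sigma<s<\tau}\,\beta(s)u_s\,ds\right]
=\int_0^\infty E\left[\int_{\rho_c}^{\tau}\alpha(s)u_s\,ds\right]dc .
$$

Fubini's theorem applies because the triple integral of the absolute value is at most the expectation in (2). The two sides of this equality are the two sides of (3). ■

**Theorem 1 (Quah and Strulovici)** *Suppose that $\beta/\alpha$ is increasing and (2) holds. If $\tau$ is $\alpha$-optimal and $\tau'$ is $\beta$-optimal, then $\tau\vee\tau'$ is $\beta$-optimal.*

*Proof.* Take $\sigma=\tau'$ in (3). The integrand is nonnegative because $\tau$ is $\alpha$-optimal. Hence $U_\beta(\tau\vee\tau')\ge U_\beta(\tau')=W(\beta)$. ■

This completes the proof of the main theorem. The lowest layers of (3) give two more conclusions.

**Corollary 1** *Under the same assumptions, let $\tau$ be $\alpha$-optimal. Then $W(\beta)/\beta(0)\ge W(\alpha)/\alpha(0)$. If $\tau'$ is $\beta$-optimal, then $\tau\wedge\tau'$ is $\alpha$-optimal.*

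*Proof.* For $c<\gamma(0)$ we have $t_c=0$, so $\rho_c=\tau\wedge\sigma$. Discarding the other layers, which are nonnegative, gives

$$
U_\beta(\tau\vee\sigma)-U_\beta(\sigma)\ \ge\ \gamma(0)\big[U_\alpha(\tau)-U_\alpha(\tau\wedge\sigma)\big]\ \ge\ 0
\quad\text{for all }\sigma\in\mathcal T. \tag{4}
$$

Since $U_\beta(0)=\gamma(0)U_\alpha(0)$, the choice $\sigma=0$ yields $W(\beta)\ge U_\beta(\tau)\ge\gamma(0)W(\alpha)$. For $\sigma=\tau'$, the left side of (4) is at most zero, so the bracket vanishes. ■

The two sets of optimal stopping times are thus ranked in the strong set order. Nothing was assumed about the continuity of $\alpha$, $\beta$ or the flow, or about the regularity of the filtration. The ratio $\gamma$ may jump, stay constant on intervals, or be unbounded. The leading case is $\alpha(s)=e^{-rs}$ and $\beta(s)=e^{-r's}$ with $r'\le r$.

### 2.1 A counterexample without absolute integrability

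The proof uses less than (2). It is enough that the payoffs (1) be finite under both discount functions and that $E[\int_0^\tau\beta(s)|u_s|\,ds]<\infty$ for the $\alpha$-optimal time $\tau$. The latter is the hypothesis of Fubini's theorem at the point where the original proof exchanges expectation and integration under $\beta$.

Quah and Strulovici (2009a) assume that the *signed* total discounted payoff is square integrable, and state that this permits the use of Fubini's theorem. It is this permission that must be retained. With square integrability alone, the conclusion can fail, as the following doubling scheme shows.

Let $\bar t=\infty$. Independent fair coins numbered $k=0,1,\dots$ are tossed at the dates $2k+1$ and generate the filtration. Let $H_k$ be the event that coins $0,\dots,k-1$ all show heads, with $H_0$ the sure event. Let $N$ be the number of the first coin showing tails. Set

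$$
u_s=\begin{cases}-2^k\,1_{H_k}, & 2k\le s<2k+1,\\[2pt] 2^{k+1}\,1_{H_{k+1}}, & 2k+1\le s<2k+2.\end{cases}
$$

Take $\beta=1$, and $\alpha=4^{-k}$ on $[2k,2k+2)$. The flow vanishes from $\tau=2N+1$ onward. The accumulated undiscounted payoff never falls below $-1$ and equals $-1$ at $\tau$. Also $\int_0^\infty\alpha(s)|u_s|\,ds\le 6$. Both total payoffs are therefore bounded, hence square integrable.

Under any stopping time $\sigma$, the undiscounted payoff earned during $[2k,2k+2)$ is at most

$$
1_{\sigma\ge 2k+1}\big(2^{k+1}1_{H_{k+1}}-2^k1_{H_k}\big),
$$

with equality for $\sigma=\tau$. This variable has mean zero, because $\{\sigma\ge 2k+1\}$ depends only on coins $0,\dots,k-1$. Summing over $k$, bounded convergence gives $U_\alpha(\sigma)\le 0=U_\alpha(\tau)$, and Fatou's lemma gives $-1\le U_\beta(\sigma)\le 0$. Thus $\tau$ is $\alpha$-optimal and $\tau'=0$ is $\beta$-optimal. Yet $U_\beta(\tau\vee\tau')=-1<W(\beta)$.

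## 3 Salvage Value

Now let stopping at date $s$ pay a lump sum $G_s$, where $G$ is adapted and jointly measurable. For a weight function $\delta$, redefine

$$
U_\delta(\sigma)=E\left[\int_0^\sigma\delta(s)u_s\,ds+\delta(\sigma)G_\sigma\right],
$$

where the last term is zero if $\sigma=\infty$. Values and optimality now refer to this payoff.

**Theorem 2** *Suppose that $\beta/\alpha$ is increasing, (2) holds, $G\ge0$, and $E[\beta(\sigma)G_\sigma]<\infty$ for all $\sigma\in\mathcal T$. Then the conclusions of Theorem 1 and Corollary 1 hold.*

*Proof.* All the conclusions follow from (4) as before, so it suffices to establish (4) for an $\alpha$-optimal $\tau$. Let $\alpha_c(s)=\alpha(s)1_{\gamma(s)>c}$. Then $U_\beta=\int_0^\infty U_{\alpha_c}\,dc$ by Fubini's theorem. I claim that

$$
U_{\alpha_c}(\tau\vee\sigma)-U_{\alpha_c}(\sigma)\ \ge\ U_\alpha(\tau)-U_\alpha(\rho_c). \tag{5}
$$

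The flow terms on the two sides agree, as in Lemma 1. For the lump sums, it is enough to check path by path that

$$
\alpha_c(\tau\vee\sigma)G_{\tau\vee\sigma}-\alpha_c(\sigma)G_\sigma\ \ge\ \alpha(\tau)G_\tau-\alpha(\rho_c)G_{\rho_c}.
$$

If $\rho_c=\tau$, the right side is zero. Either $\sigma\ge\tau$, and the left side is zero too, or $\sigma<\tau\le t_c$, and the left side is nonnegative because $\alpha_c(\sigma)=0$.

If $\rho_c<\tau$, then $\sigma<\tau$ and $t_c<\tau$, so the first terms on the two sides agree. Moreover $\alpha_c(\sigma)G_\sigma\le\alpha(\rho_c)G_{\rho_c}$, since either $\rho_c=\sigma$ or $\alpha_c(\sigma)=0$.

This proves (5). Its right side is nonnegative for every $c$, and equals $U_\alpha(\tau)-U_\alpha(\tau\wedge\sigma)$ for $c<\gamma(0)$. Integrating over $c$ gives (4). ■

Theorem 6 of Quah and Strulovici (2009a) allows $G$ to take either sign, but the restriction $G\ge0$, which the authors impose in their 2010 version, cannot simply be omitted. Let $T=[0,1]$, $u=G=-1$, $\alpha(s)=e^{-2s}$ and $\beta=1$. Stopping at $t$ is worth $-\tfrac12(1+e^{-2t})$ under $\alpha$ and $-1-t$ under $\beta$. The impatient agent strictly prefers to postpone the exit cost until date 1, while the patient agent strictly prefers to stop at once.
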